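# The Exact Worst Case of Turbo Decoding with Gaussian Densities

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

On the turbo decoding graph with Gaussian densities, the means computed by belief propagation are governed by a matrix that is defined only through the fixed point of a nonlinear recursion. We ask where the eigenvalues of this matrix can lie if all we know about each observation is an interval containing the spectrum of its precision matrix. The answer depends on one number, a cross-ratio $\chi$ of the four endpoints. Taken over all dimensions, the eigenvalues fill a four-leaf clover made of four discs. In dimension $n$, the largest possible spectral radius is the positive root of $nr=\sqrt\chi\,(n-1-r^2)$.

These results give sharp thresholds for convergence, with and without damping. In particular, the algorithm converges on all problems with signal-to-noise ratio at most $s$ if and only if $s\le1+\sqrt2$. The extremal example also leads to a disproof of the conjecture of Rusmevichientong and Van Roy that the region of convergence is star-shaped.

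**Key words:** belief propagation, cross-ratio, damping, Gaussian densities, spectral radius, and turbo decoding.

## 1 Introduction

It is often easy to condition on either of two observations and hard to condition on both. Turbo decoding handles this by treating the observations separately and exchanging marginal information between the two computations. The procedure is belief propagation on a graph with cycles [8], and it need not converge.

Rusmevichientong and Van Roy [11] studied the procedure for Gaussian densities. They proved that the covariances always converge, and that the estimate tends to the true posterior mean if a certain matrix $\mathbf T$ has spectral radius below one. This holds in dimension two. It also holds if the condition numbers of the two constituent covariance matrices satisfy $(\kappa_1-1)(\kappa_2-1)<1$. In the other direction, they gave a numerical example in dimension three with spectral radius $1.013$. They also conjectured that the region of convergence is star-shaped.

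Much has since been learned about Gaussian belief propagation on other graphs. Correctness of the means holds for general topologies [15]. For pairwise models, convergence follows from walk-summability [7] or convex decomposability [9], and the covariance equations have recently been described in great detail [14]. These convergence criteria are conditions on the posterior precision matrix. They do not carry over to the turbo decoding graph, where we will see that divergence can occur even when that matrix is a multiple of the identity. For general linear Gaussian models, Du et al. [2] characterize convergence by a spectral radius which, as in [11], is evaluated at the unknown fixed point.

In this paper, we ask what the spectra of the two constituents say about the spectrum of $\mathbf T$. We have not found this question in the literature. Our results are as follows.

1. We find the largest possible spectral radius in every dimension, together with an example that attains it (Theorem 1). With no restriction on the spectra, the supremum is $\sqrt{n-1}$.

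2. We find the closure of the set of all possible eigenvalues. It is a union of four discs (Theorem 2).

3. We derive sharp conditions for convergence, with and without damping, and an error bound for each iteration (Propositions 1, 2, and 3). The sharp form of the condition number criterion is $(\kappa_1-2)(\kappa_2-2)\le2$.

4. We show that convergence can be lost and regained on any prescribed finite collection of intervals as the prior precision grows. The region of convergence is therefore not star-shaped (Theorem 3).

Several of our tools have precedents. When the two message covariances are frozen and equal, the recursion for the means is the Peaceman–Rachford iteration [10], whose tight rates are known [4]. Links between such splitting methods and message passing are developed in [3]. Here the two covariances differ, and this is what permits divergence. The reduction in Section 4 is a componentwise version of the fractional linear transformation used by Jordan and Wachspress for alternating direction methods [13]. Replacing spectral bounds by quadratic inequalities is standard in control [6], and the use of planar examples to fill a region of the complex plane is familiar from scaled relative graphs [12]. Lemma 4 is a nonlinear extension of an inequality of Bhatia, Choi, and Davis [1].

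The next section defines the algorithm, and Section 3 works out the example that will prove to be extremal. Section 4 reduces the problem to a standard case, which is analyzed in Section 5. Section 6 treats the region of convergence. We end with some remarks on what remains open.

## 2 Belief Propagation on the Turbo Decoding Graph

We write $A'$ for the transpose of $A$, $\delta(A)$ for its diagonal part, and $\rho(A)$ for its spectral radius. The Euclidean norm and its operator norm are denoted by $\|\cdot\|$, and the semidefinite order by $\preceq$. Basic properties of this order and of Schur complements can be found in [5]. Let $\iota=\sqrt{-1}$, and let $\Pi$ be the orthogonal projection onto the all-ones vector.

Let $x\in\Re^n$, $n\ge2$, have prior density $N(0,I)$. The observations $y_1$ and $y_2$ are jointly Gaussian with $x$ and conditionally independent given $x$. Conditioned on $y_i$ alone, $x$ has density $N(\mu_i,\Sigma_i)$. As in [11], every pair $(\Sigma_1,\Sigma_2)$ is subject to the following assumption.

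**Assumption 1** *The matrices $\Sigma_i$ and $\Sigma_i^{-1}-I$ are positive definite for $i=1,2$.*

Belief propagation maintains two densities $N(m_i,C_i)$ with diagonal covariance matrices. It is convenient to set
$$P_i=\Sigma_i^{-1}-\tfrac12I,\qquad G_i=C_i^{-1}-\tfrac12I,\qquad \eta_i=\Sigma_i^{-1}\mu_i,\qquad h_i=C_i^{-1}m_i,$$
and to define
$$T(P,H,G)=(H-P)(P+G)^{-1}=(H+G)(P+G)^{-1}-I.$$
In this notation, the algorithm [11, Lemma 3] reads
$$G_1^{(k+1)}=\Big(\delta\big((P_1+G_2^{(k)})^{-1}\big)\Big)^{-1}-G_2^{(k)},\tag{1}$$
$$h_1^{(k+1)}=\eta_1+T\big(P_1,G_1^{(k+1)},G_2^{(k)}\big)\big(\eta_1+h_2^{(k)}\big),\tag{2}$$
together with the same equations with the indices exchanged. Equation (1) says precisely that the matrix $T$ in (2) has zero diagonal. The posterior mean and its estimate at step $k$ are
$$\mu=(P_1+P_2)^{-1}(\eta_1+\eta_2),\qquad \mu^{(k)}=\big(G_1^{(k)}+G_2^{(k)}\big)^{-1}\big(h_1^{(k)}+h_2^{(k)}\big).$$

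We use two results of [11, Theorems 1–3]. First, the covariance recursion has a unique fixed point among positive definite diagonal $(C_1,C_2)$, and it converges to that point. Second, let $G_1,G_2$ be taken at the fixed point, and put
$$\mathbf T=\begin{pmatrix}0&T_1\\T_2&0\end{pmatrix},\qquad T_1=T(P_1,G_1,G_2),\quad T_2=T(P_2,G_2,G_1).\tag{3}$$
If $\rho(\mathbf T)<1$, then $\mu^{(k)}\to\mu$ from every initialization. We then call the pair $(\Sigma_1,\Sigma_2)$ *stable*. If $\rho(\mathbf T)>1$, the means diverge from some initializations, as one sees by starting the covariances at their fixed point.

Our information about a pair will take the form of an *envelope*, which consists of diagonal matrices $I\preceq L_i\prec U_i$, $i=1,2$. A pair *fits* the envelope if $L_i\preceq\Sigma_i^{-1}\preceq U_i$. The *cross-ratio* $\chi$ of the envelope is the largest diagonal entry of
$$(U_1-L_1)(U_2-L_2)(L_1+L_2-I)^{-1}(U_1+U_2-I)^{-1}.$$
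The envelope is *scalar* if $L_i=\ell_iI$ and $U_i=u_iI$ with $\ell_i>1$. In that case it makes sense in every dimension, and
$$\chi=\frac{(u_1-\ell_1)(u_2-\ell_2)}{(\ell_1+\ell_2-1)(u_1+u_2-1)}.$$

Given $\chi>0$, let $M=\sqrt\chi+\sqrt{1+\chi}$, so that
$$M-M^{-1}=2\sqrt\chi,\qquad M+M^{-1}=2\sqrt{1+\chi}.$$
A *configuration* is a quadruple $(P_1,P_2,G_1,G_2)$ of symmetric positive definite matrices in which $G_1$ and $G_2$ are diagonal. Every configuration has a matrix $\mathbf T$, given by (3). We call a configuration *consistent* if $T_1$ and $T_2$ have zero diagonals, and *standard* if all four of its matrices have their spectra in $[M^{-1},M]$.

## 3 An Example

Let $r_n(\chi)$ be the unique $r\in(0,\sqrt{n-1})$ that satisfies
$$nr=\sqrt\chi\,(n-1-r^2).\tag{4}$$
By the addition formula for the tangent, this is equivalent to
$$\arctan r+\arctan\frac r{n-1}=\arctan\sqrt\chi.\tag{5}$$
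Thus $r_n(\chi)$ is strictly increasing in both $n$ and $\chi$. It tends to $\sqrt\chi$ as $n\to\infty$ and to $\sqrt{n-1}$ as $\chi\to\infty$.

Suppose that one observation mainly measures the sum of the components of $x$, while the other mainly measures their differences. Specifically, consider the configuration
$$P_1=M\Pi+M^{-1}(I-\Pi),\qquad P_2=P_1^{-1},\qquad G_1=gI,\qquad G_2=g^{-1}I.$$
Then $T_1=gW$ and $T_2=-W/g$, where $W=(gI-P_1)(I+gP_1)^{-1}$.

Write $r=r_n(\chi)$. Since $\arctan M-\arctan M^{-1}=\arctan\sqrt\chi$, equation (5) lets us choose $g\in(M^{-1},M)$ such that
$$\arctan M-\arctan g=\arctan r,\qquad \arctan g-\arctan M^{-1}=\arctan\frac r{n-1}.$$
With this choice,
$$W=-r\,\Pi+\frac r{n-1}(I-\Pi),$$
which has zero diagonal. The configuration is therefore standard and consistent. Since $T_1T_2=-W^2$, it has $\rho(\mathbf T)=r_n(\chi)$.

## 4 Reduction to the Standard Case

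Propositions 1 and 2 of [11] use a rescaling and a shift that leave $\mathbf T$ unchanged. Both can be applied to each component separately, and there is a third symmetry, inversion. Together they reduce an envelope to its cross-ratio. We first note that the messages inherit the envelope.

**Lemma 1** *Let $A,B,G$ be diagonal, with $A\preceq P\preceq B$ and $A+G\succ0$. If $H$ is diagonal and $T(P,H,G)$ has zero diagonal, then $A\preceq H\preceq B$.*

**Proof:** Take diagonal parts in $(B+G)^{-1}\preceq(P+G)^{-1}\preceq(A+G)^{-1}$. The middle term becomes $(H+G)^{-1}$. ■

**Lemma 2**
(a) *If a pair fits an envelope with cross-ratio $\chi$, its matrix $\mathbf T$ is similar to that of a consistent standard configuration.*
(b) *For a scalar envelope, every consistent standard configuration arises in this way. The pair is given by $\Sigma_i^{-1}=f_i(P_i)$, where $f_i$ is a decreasing bijection from $[M^{-1},M]$ to $[\ell_i,u_i]$.*

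**Proof:** Consider three operations on configurations, in which $D$ is diagonal.

1. *Scaling.* Replace each of the four matrices $X$ by $DXD$, where $D\succ0$. Then $T_i$ becomes $DT_iD^{-1}$.

2. *Shifting.* Add $D$ to $P_1$ and $G_1$, and subtract it from $P_2$ and $G_2$. Then $T_1$ and $T_2$ are unchanged.

3. *Inversion.* Invert all four matrices. Because $(P^{-1}+G^{-1})^{-1}=P(P+G)^{-1}G$, the matrices $T_1$ and $T_2$ become $-G_1^{-1}T_1G_2$ and $-G_2^{-1}T_2G_1$.

Each operation preserves consistency and changes $\mathbf T$ by a similarity.

Start from the pair and its fixed point. By Lemma 1, both $P_i$ and $G_i$ lie between $L_i-I/2$ and $U_i-I/2$. The operations carry these diagonal bounds along, with inversion exchanging lower and upper bounds. In a given component, the bounds are two intervals $[a_i,b_i]\subset(0,\infty)$, and each operation preserves
$$\frac{(b_1-a_1)(b_2-a_2)}{(a_1+a_2)(b_1+b_2)}.\tag{6}$$

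Shift this component by $d\in(-a_1,a_2)$ and invert. The lengths of the intervals become
$$\frac{b_1-a_1}{(a_1+d)(b_1+d)}\qquad\text{and}\qquad\frac{b_2-a_2}{(a_2-d)(b_2-d)}.$$
By the intermediate value theorem, these are equal for some $d$. A second shift moves both intervals to their average, and a scaling turns the common interval into $[M_j^{-1},M_j]$, where $j$ is the component. The quantity (6) is now $(M_j-M_j^{-1})^2/4$. It is at most $\chi$, so $M_j\le M$. This proves (a).

For a scalar envelope, the operations are the same in all components and $M_j=M$. Applied in reverse, they take any consistent standard configuration to a consistent configuration in which $P_i$ and $G_i$ have spectra in $[\ell_i-\frac12,u_i-\frac12]$. By uniqueness, its diagonal matrices form the fixed point of the resulting pair. Exactly one inversion is used, so $f_i$ is decreasing. ■

## 5 Convergence Analysis

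We first determine the worst spectral radius in a given dimension. We then locate the eigenvalues in the complex plane, and finally translate both results into conditions for convergence.

### 5.1 The Spectral Radius

**Theorem 1** *If a pair of $n\times n$ matrices fits an envelope with cross-ratio $\chi$, then*
$$\rho(\mathbf T)\le r_n(\chi)=\frac{2(n-1)\sqrt\chi}{n+\sqrt{n^2+4(n-1)\chi}}.$$
*For every scalar envelope, equality holds for*
$$\Sigma_1^{-1}=u_1\Pi+\ell_1(I-\Pi),\qquad\Sigma_2^{-1}=\ell_2\Pi+u_2(I-\Pi).\tag{7}$$

By (4), all pairs that fit a scalar envelope are stable if and only if
$$(n-2)\sqrt\chi<n.\tag{8}$$
The supremum of $\rho(\mathbf T)$ over all pairs is $\sqrt{n-1}$, and it is not attained. This explains why divergence first appears in dimension three.

If $u_1-\ell_1=u_2-\ell_2$, the posterior precision $\Sigma_1^{-1}+\Sigma_2^{-1}-I$ of the pair (7) is a multiple of $I$. The worst case is then a problem whose true posterior has independent components.

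The proof rests on two lemmas. In both, $P$ is symmetric with spectrum in $[M^{-1},M]$, the matrices $G$ and $H$ are positive definite and diagonal, and $T=T(P,H,G)$ has zero diagonal. Directly from the definition of $T$,
$$w=T'v\quad\Longleftrightarrow\quad P(v+w)=Hv-Gw.\tag{9}$$
Let $\sigma=M+M^{-1}$. For arbitrary $v,w\in\Re^n$, define
$$\phi(v,w)=\sigma\,a'b-\|a\|^2-\|b\|^2,\qquad\text{where } a=v+w,\quad b=Hv-Gw.$$
The first lemma extracts what we need from the zero diagonal.

**Lemma 3** *If $w=T'v$, then $\phi(v,w)\ge0$ and $\phi((n-1)v,-w)\ge0$.*

**Proof:** By (9), $b=Pa$. Hence
$$\phi(v,w)=a'(MI-P)(P-M^{-1}I)a\ge0.$$

For the second inequality, write $\phi(v,w)=\sum_j\phi_j(v_j,w_j)$. Each $\phi_j$ is a quadratic form in two variables. It is concave in the second, because the coefficient of $w_j^2$ is $-(1+\sigma G_{jj}+G_{jj}^2)$.

For $l=1,\dots,n$, let $v^l=v-nv_le_l$ and $w^l=T'v^l$, where $e_l$ is the $l$th unit vector. Fix $j$. Since $T_{jj}=0$,
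$$(v^j_j,w^j_j)=(-(n-1)v_j,\;w_j).$$
For $l\ne j$, we have $v^l_j=v_j$ and $w^l_j=w_j-nT_{lj}v_l$. Since $\sum_{l\ne j}T_{lj}v_l=w_j$, the average of $w_j^l$ over $l\neq j$ is $-w_j/(n-1)$. Using homogeneity for the term $l=j$ and concavity for the others, we obtain
$$\sum_l\phi_j(v^l_j,w^l_j)\le\big((n-1)^2+(n-1)\big)\,\phi_j\Big(v_j,-\frac{w_j}{n-1}\Big).$$
Now sum over $j$. The left side becomes $\sum_l\phi(v^l,w^l)$, which is nonnegative by the first inequality. The claim follows by homogeneity. ■

**Lemma 4** *$\|H^{-1/2}TG^{1/2}\|\le r_n(\chi)$.*

**Proof:** Write $r=r_n(\chi)$ and $k=n-1$. Passing to the transpose, we must show that $w'Gw\le r^2v'Hv$ whenever $w=T'v$.

Let $a,b$ be as above, and let $\tilde a=kv-w$ and $\tilde b=kHv+Gw$. By Lemma 3,
$$\|a\|^2+\|b\|^2\le\sigma\,a'b,\qquad\|\tilde a\|^2+\|\tilde b\|^2\le\sigma\,\tilde a'\tilde b.$$
We may therefore write $a'b=\xi^2$ and $\tilde a'\tilde b=\tilde\xi^2$ with $\xi,\tilde\xi\ge0$. The Cauchy–Schwarz inequality gives
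$$f:=a'\tilde b+b'\tilde a\le\sigma\xi\tilde\xi.$$
Next, observe that
$$a+\tilde a=nv,\qquad b+\tilde b=nHv,\qquad ka-\tilde a=nw,\qquad\tilde b-kb=nGw.$$
Taking inner products yields
$$n^2v'Hv=\xi^2+\tilde\xi^2+f,\qquad n^2w'Gw=kf-k^2\xi^2-\tilde\xi^2.$$
Since $r^2<k$, it follows that
$$\begin{aligned}n^2\big(r^2v'Hv-w'Gw\big)&=(r^2+k^2)\xi^2+(r^2+1)\tilde\xi^2-(k-r^2)f\\&\ge\Big(2\sqrt{(r^2+k^2)(r^2+1)}-\sigma(k-r^2)\Big)\xi\tilde\xi.\end{aligned}$$
By (4),
$$(r^2+k^2)(r^2+1)=(k-r^2)^2+n^2r^2=(1+\chi)(k-r^2)^2.$$
Since $\sigma=2\sqrt{1+\chi}$, the lower bound is zero. ■

If we take $G=I$ and $P=I+\epsilon A$ and let $\epsilon\to0$, Lemma 4 becomes the inequality $\|A-\delta(A)\|\le(2-2/n)\|A\|$ of [1], for symmetric $A$.

**Proof of Theorem 1**

By Lemma 2(a), we may assume that $\mathbf T$ comes from a consistent standard configuration. It is similar to
$$\begin{pmatrix}0&G_1^{-1/2}T_1G_2^{1/2}\\G_2^{-1/2}T_2G_1^{1/2}&0\end{pmatrix},$$
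whose norm is at most $r_n(\chi)$ by Lemma 4. For equality, exchange the indices in the example of Section 3 and apply Lemma 2(b). The resulting pair is (7). ■

### 5.2 Location of the Eigenvalues

The spectral radius does not tell us whether an unstable iteration can be repaired by damping. For that, we need the eigenvalues themselves.

**Theorem 2**
(a) *If a pair fits an envelope with cross-ratio $\chi$, every eigenvalue $\lambda$ of $\mathbf T$ satisfies*
$$|\lambda|^2\le\max\Big\{\sqrt\chi\;|\mathrm{Im}\,\lambda|,\ \sqrt{\frac\chi{1+\chi}}\;|\mathrm{Re}\,\lambda|\Big\}.\tag{10}$$
(b) *For every scalar envelope, every $\lambda$ that satisfies (10) strictly is an eigenvalue of $\mathbf T$ for some pair, of some dimension, that fits the envelope.*

The set (10) is a union of four discs. Their diameters join the origin to the points $\pm\iota\sqrt\chi$ and $\pm\sqrt{\chi/(1+\chi)}$.

Both parts use a reformulation of the eigenvalue problem. Let $\theta=(M-1)/(M+1)$, so that
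$$\sqrt\chi=\frac{2\theta}{1-\theta^2},\qquad\sqrt{\frac\chi{1+\chi}}=\frac{2\theta}{1+\theta^2}.$$
For any configuration, put $S_i=(P_i-I)(P_i+I)^{-1}$ and $\Gamma_i=(G_i-I)(G_i+I)^{-1}$. The configuration is standard exactly when these four matrices have norm at most $\theta$.

**Lemma 5** *For any configuration, $\lambda$ is an eigenvalue of $\mathbf T$ if and only if there are complex vectors $z_1,z_2$, not both zero, such that*
$$\Gamma_1z_1-\lambda z_2=S_1(z_1-\lambda\Gamma_2z_2),\qquad\Gamma_2z_2-\lambda z_1=S_2(z_2-\lambda\Gamma_1z_1).\tag{11}$$

**Proof:** The eigenvalue equations for $\mathbf T'$ are $T_1'v_1=\lambda v_2$ and $T_2'v_2=\lambda v_1$. By (9), which does not require consistency, the first says that $b=P_1a$, where $a=v_1+\lambda v_2$ and $b=G_1v_1-\lambda G_2v_2$. This is equivalent to $b-a=S_1(b+a)$. With $z_i=(G_i+I)v_i$, it becomes the first equation in (11). The second follows by symmetry. ■

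**Proof of Theorem 2**

We prove (a) here and give the construction for (b) in Appendix A. By Lemma 2(a), we may assume that the configuration is standard.

Suppose that an eigenvalue $\lambda=X+\iota Y$ violates (10). Put $R=|\lambda|^2(1-\theta^4)/2$. The violation means that
$$\theta(1-\theta^2)|X|<R,\qquad\theta(1+\theta^2)|Y|<R.\tag{12}$$
Substituting these bounds in $|\lambda|^2=X^2+Y^2$ gives
$$|\lambda|^2(1+\theta^4)>2\theta^2.\tag{13}$$

Since $\|S_i\|\le\theta$, Lemma 5 implies that
$$\|\Gamma_1z_1-\lambda z_2\|^2+\|\Gamma_2z_2-\lambda z_1\|^2-\theta^2\|z_1-\lambda\Gamma_2z_2\|^2-\theta^2\|z_2-\lambda\Gamma_1z_1\|^2\le0.\tag{14}$$
The left side is a sum over components. Fix one component. Let $\zeta_i$ be the entry of $z_i$ there, and let $\theta t_i$ be the entry of $\Gamma_i$, so that $|t_i|\le1$. The contribution of this component is
$$d_1|\zeta_1|^2+d_2|\zeta_2|^2-2\,\mathrm{Re}(c\,\bar\zeta_1\zeta_2),$$
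where
$$d_i=|\lambda|^2(1-\theta^4t_i^2)-\theta^2(1-t_i^2),$$
$$c=\theta(1-\theta^2)(t_1+t_2)X+\iota\,\theta(1+\theta^2)(t_1-t_2)Y.$$
By (13),
$$d_i=R(1+t_i^2)+\tfrac12(1-t_i^2)\big(|\lambda|^2(1+\theta^4)-2\theta^2\big)\ge R(1+t_i^2).$$
Also, because $(1-t_1^2)(1-t_2^2)\ge0$,
$$(t_1+t_2)^2+(t_1-t_2)^2\le(1+t_1^2)(1+t_2^2).$$
Together with (12), these inequalities give
$$|c|^2<R^2(1+t_1^2)(1+t_2^2)\le d_1d_2.$$
Every component therefore contributes a positive definite form. Then (14) forces $z_1=z_2=0$, a contradiction. ■

### 5.3 Sharp Conditions for Convergence

We now state three consequences, whose proofs are in Appendix B. If $y_i$ equals $B_ix$ plus white noise of unit variance, then $\Sigma_i^{-1}=I+B_i'B_i$. Accordingly, we say that a pair has *signal-to-noise ratio at most $s$* if $\Sigma_i^{-1}\preceq(1+s)I$ for $i=1,2$.

**Proposition 1**
(a) *All pairs, of all dimensions, with signal-to-noise ratio at most $s$ are stable if and only if $s\le1+\sqrt2$.*
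(b) *Let $\kappa_1,\kappa_2>1$. All pairs, of all dimensions, in which $\Sigma_i$ has condition number at most $\kappa_i$ are stable if and only if $(\kappa_1-2)(\kappa_2-2)\le2$.*
(c) *If $D\preceq\Sigma_1^{-1}\preceq2D$ for some diagonal $D\succeq I$, the pair is stable for every $\Sigma_2$.*

For equal condition numbers, part (b) raises the threshold of [11, Proposition 5] from $2$ to its exact value $2+\sqrt2$. It also shows that one constituent with condition number at most $2$ ensures convergence whatever the other may be, and that no larger constant has this property.

*Damping* with weight $\omega\in(0,1]$ replaces each new mean by $\omega$ times that mean plus $1-\omega$ times the old one. In the stability criterion, this replaces $\mathbf T$ by $\mathbf T_\omega=(1-\omega)I+\omega\mathbf T$.

**Proposition 2** *Fix a scalar envelope, and consider the pairs of all dimensions that fit it. If $\omega<2-\sqrt\chi$, then $\rho(\mathbf T_\omega)<1$ for all of them. If $\omega>2-\sqrt\chi$, then $\rho(\mathbf T_\omega)>1$ for one of them. If $\chi>4$, a single pair has $\rho(\mathbf T_\omega)>1$ for every $\omega\in(0,1]$.*

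Damping thus moves the threshold from $\chi=1$ to $\chi=4$. In terms of signal-to-noise ratio, it moves it from $1+\sqrt2$ to $4+2\sqrt5$.

Lemma 4 holds at every iteration, before the covariances have converged. It therefore yields an error bound of the kind sought in the closing section of [11].

**Proposition 3** *Suppose the signal-to-noise ratio is at most $s$ and both densities are initialized at the prior. With $r=r_n\big(s^2/(1+2s)\big)$, for every $k\ge0$,*
$$\|\mu^{(k)}-\mu\|^2\le2r^{2k}\sum_{i=1}^2\big\|\Sigma_i^{-1}(\mu-\mu_i)-\mu\big\|^2.$$

## 6 The Region of Convergence

The conjecture in [11, Section 5.2.1] states that the set of stable pairs is star-shaped about the origin. That is, if $(\Sigma_1,\Sigma_2)$ is stable, so is $(t\Sigma_1,t\Sigma_2)$ for $0<t<1$.

This is closely related to the family
$$\Sigma_i^\beta=\big(\Sigma_i^{-1}+(\beta-1)I\big)^{-1},\qquad\beta\ge1,$$
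which is stable for all large $\beta$ [11, Proposition 4]. The next theorem shows that stability can be lost and regained any number of times before that point.

**Theorem 3** *Let $\mathcal B$ be a finite union of disjoint compact intervals in $(1,\infty)$. There is a pair such that $(\Sigma_1^\beta,\Sigma_2^\beta)$ is stable exactly when $\beta\notin\mathcal B$, and has $\rho(\mathbf T)>1$ when $\beta$ is interior to $\mathcal B$. In particular, the set of stable pairs is not star-shaped about the origin.*

We will add nuisance variables to the extremal pair (7). Raising $\beta$ then has two competing effects. It strengthens the prior, but it also reduces the interference caused by the nuisance variables.

**Proof of Theorem 3**

For a direct sum of pairs, $\rho(\mathbf T)$ is the maximum over the summands. It therefore suffices to treat $\mathcal B=[\beta_1,\beta_2]$. Put
$$p=2\beta+1,\qquad p_i=2\beta_i+1,\qquad s_*=9+3\sqrt{10},\qquad\nu=2s_*(p_1+p_2).$$
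Note that $s_*^2/(1+2s_*)=9$ and $r_3(9)=1$.

Write $x=(x_0,x_1,x_2)\in\Re^3\times\Re\times\Re^2$. Choose a $1\times3$ matrix $E_1$ and a $2\times3$ matrix $E_2$ with $E_1'E_1=\Pi$ and $E_2'E_2=I-\Pi$. Define a pair by
$$x'\Sigma_i^{-1}x=2\|x\|^2+\frac{p_1}2\|x_0\|^2+\big\|\sqrt\nu\,E_ix_0+\sqrt{p_2}\,x_i\big\|^2.$$
Assumption 1 holds. At parameter $\beta$, the quadratic form of $P_i$ is the same expression with $2\|x\|^2$ replaced by $(p/2)\|x\|^2$.

The components of $x_2$ are uncoupled in $P_1$. By (1), $G_1$ equals $p/2$ on them, and the corresponding rows and columns of $T_1$ vanish. The same is true of $x_1$, $G_2$, and $T_2$. If $J$ is the coordinate projection onto $x_0$, it follows that $T_1T_2=T_1JT_2$ and $T_2T_1=T_2JT_1$. Hence $T_1T_2$ has the same nonzero eigenvalues as $(JT_2J)(JT_1J)$.

To compute these blocks, eliminate $x_i$ by a Schur complement, using
$$\min_{x_i}\Big\{p\|x_i\|^2+\big\|\sqrt\nu\,E_ix_0+\sqrt{p_2}\,x_i\big\|^2\Big\}=\frac{\nu p}{p+p_2}\|E_ix_0\|^2.$$
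The $x_0$ blocks of $T_1$ and $T_2$ are thus the matrices of the three-dimensional configuration formed by
$$\bar P_i=\frac{p+p_1}2I+\frac{\nu p}{p+p_2}E_i'E_i$$
and the $x_0$ blocks of $G_1$ and $G_2$. This configuration is consistent, so it is the fixed point of a pair of the form (7). Its cross-ratio is
$$\chi=\frac{s^2}{1+2s},\qquad\text{where } s=\frac{\nu p}{(p+p_1)(p+p_2)}.$$
By Theorem 1, $\rho(\mathbf T)=r_3(\chi)$. Therefore $\rho(\mathbf T)-1$ has the sign of $s-s_*$, which is the sign of
$$2(p_1+p_2)p-(p+p_1)(p+p_2)=-(p-p_1)(p-p_2).$$
This proves the first assertion.

For the second, take $\mathcal B=[9/8,3/2]$, so that $(\Sigma_1,\Sigma_2)$ is stable. We have
$$(\Sigma_i/2)^{-1}-\tfrac12I=2\Big(\big(\Sigma_i^{\beta}\big)^{-1}-\tfrac12I\Big)\qquad\text{for }\beta=5/4.$$
By the scaling symmetry of Section 4, the pair $(\Sigma_1/2,\Sigma_2/2)$ has the same matrix $\mathbf T$ as the pair at $\beta=5/4$. Its spectral radius therefore exceeds one. ■

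## 7 Closing Remarks

We have found that the worst behavior of Gaussian turbo decoding, given spectral bounds on the two constituents, is determined by one cross-ratio and the dimension. Because the extremal examples are exact, no criterion that uses only these data can improve on (8).

Individual pairs may converge far beyond this threshold. For instance, every pair with $\Sigma_1=\Sigma_2$ is stable [11, Proposition 2], and our bounds do not detect this. Theorem 3 suggests that a description of all stable pairs would have to be intricate.

Two more approachable problems remain open. One is to find the exact set of eigenvalues in a fixed dimension. The other is to treat three or more constituents, where the inversion of Section 4 is no longer available in the same form.

## A Proof of Theorem 2(b)

By Lemma 2(b), it suffices to find a consistent standard configuration with eigenvalue $\lambda$. We first build a standard configuration in dimension two, and then enlarge it to make it consistent.

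The spectrum of $\mathbf T$ is invariant under $\lambda\mapsto-\lambda$. We may therefore assume that either
$$|\lambda|^2<\frac{2\theta}{1+\theta^2}\,\mathrm{Re}\,\lambda\qquad\text{or}\qquad|\lambda|^2<-\frac{2\theta}{1-\theta^2}\,\mathrm{Im}\,\lambda.$$
Let $c=1$ in the first case and $c=\iota$ in the second. Expanding the squares shows that, in each case, the assumed inequality is equivalent to $|\theta-c\lambda|<\theta|1-\bar c\theta\lambda|$. By continuity, there is a $\gamma\in(0,\theta)$ for which
$$\zeta=\frac{\gamma-c\lambda}{1-\bar c\gamma\lambda}$$
satisfies $|\zeta|<\theta$.

For a complex number $\alpha$, let
$$S(\alpha)=\begin{pmatrix}\mathrm{Re}\,\alpha&\mathrm{Im}\,\alpha\\\mathrm{Im}\,\alpha&-\mathrm{Re}\,\alpha\end{pmatrix}.$$
This matrix is real and symmetric, has norm $|\alpha|$, and is diagonal when $\alpha$ is real. For $z=(1,\iota)'$, it satisfies $S(\alpha)z=\alpha\bar z$ and $S(\alpha)\bar z=\bar\alpha z$. Take
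$$\Gamma_1=S(\gamma),\quad\Gamma_2=S(c^2\gamma),\quad S_1=S(\zeta),\quad S_2=S(c^2\bar\zeta),\quad z_1=z,\quad z_2=c\bar z.$$
Since $c^4=1$, both equations in (11) reduce to the definition of $\zeta$. By Lemma 5, the corresponding standard configuration has eigenvalue $\lambda$. Its matrices $G_i$ have spectra in the open interval $(M^{-1},M)$.

To obtain consistency, put
$$V=(G_1+G_2)^{-1},\qquad R_1=(P_1+G_2)^{-1},\qquad R_2=(P_2+G_1)^{-1}.$$
For a large integer $N$, define
$$Q_1=\Big(V-\frac{R_1-V}{N-1}\Big)^{-1}-G_2,\qquad Q_2=\Big(V-\frac{R_2-V}{N-1}\Big)^{-1}-G_1.$$
These matrices are symmetric, and $Q_i\to G_i$ as $N\to\infty$. Fix $N$ so large that their spectra lie in $[M^{-1},M]$. With $\Pi$ and $I$ of size $N$, the matrices
$$\hat P_i=P_i\otimes\Pi+Q_i\otimes(I-\Pi),\qquad\hat G_i=G_i\otimes I$$
form a standard configuration.

Let $O=\Pi-(I-\Pi)/(N-1)$. Then
$$(\hat P_1+\hat G_2)^{-1}=V\otimes I+(R_1-V)\otimes O,$$
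and likewise with the indices exchanged. Hence $\hat T_i=T_i\otimes O$. The matrix $O$ has zero diagonal, so the new configuration is consistent. It also has eigenvalue $1$, so $\lambda$ is an eigenvalue of $\hat{\mathbf T}$. ■

## B Proofs of Propositions 1, 2, and 3

**Proof of Proposition 1**

By Theorem 1, $\chi\le1$ ensures stability in every dimension. A scalar envelope with $\chi>1$ admits an unstable pair when $n$ is large.

(a) Each such pair fits a scalar envelope with $u_1=u_2=1+s$ and $\ell_1=\ell_2=\ell$, for some $\ell>1$. Its cross-ratio increases to $s^2/(1+2s)$ as $\ell\downarrow1$. This limit is at most one exactly when $s\le1+\sqrt2$.

(b) The pairs in question are those that fit some scalar envelope with $u_i=\kappa_i\ell_i$. Suppose, by symmetry, that $\ell_1\ge\ell_2$. Then $\ell_1+\ell_2-1\ge\ell_1$ and $u_1+u_2-1\ge(\kappa_1+\kappa_2-1)\ell_2$. Hence
$$\chi\le\frac{(\kappa_1-1)(\kappa_2-1)}{\kappa_1+\kappa_2-1}.$$
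This bound is approached as $\ell_1,\ell_2\downarrow1$. It is at most one exactly when $(\kappa_1-2)(\kappa_2-2)\le2$.

(c) Use the envelope $L_1=D$, $U_1=2D$, $L_2=I$, $U_2=uI$, with $u$ large. Then
$$\chi=\max_j\frac{u-1}{2D_{jj}+u-1}<1.\qquad■$$

**Proof of Proposition 2**

We apply the map $\lambda\mapsto1-\omega+\omega\lambda$ to the four discs of Theorem 2. The two discs on the real axis lie in the open unit disc, and so do their images. The other two have centers $\pm\iota c$ and radius $c$, where $c=\sqrt\chi/2$. The largest modulus on their images is
$$\sqrt{(1-\omega)^2+\omega^2c^2}+\omega c.$$
This is below one if $\omega<2-2c$ and above one if $\omega>2-2c$. The first two claims now follow from parts (a) and (b) of Theorem 2.

If $\chi>4$, these discs have interior points with real part above one. Such an eigenvalue gives $\rho(\mathbf T_\omega)>1$ for every $\omega>0$. ■

**Proof of Proposition 3**

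Define
$$\varepsilon_i^{(k)}=h_i^{(k)}-\eta_i+\big(P_i-G_i^{(k)}\big)\mu.$$
Since $(P_1+P_2)\mu=\eta_1+\eta_2$, we have $\eta_1+h_2^{(k)}=\varepsilon_2^{(k)}+(P_1+G_2^{(k)})\mu$. Substituting in (2) gives the exact recursion
$$\varepsilon_1^{(k+1)}=T\big(P_1,G_1^{(k+1)},G_2^{(k)}\big)\,\varepsilon_2^{(k)},$$
and similarly with the indices exchanged.

We have $G_i^{(0)}=I/2$, and Lemma 1 gives $G_i^{(k)}\succeq I/2$ for all $k$. The spectrum of $P_i$ lies in $[\frac12,s+\frac12]$. A scalar rescaling takes this interval to $[M^{-1},M]$ with $M=\sqrt{1+2s}$, which corresponds to $\chi=s^2/(1+2s)$. The rescaling does not change the norm in Lemma 4. Hence the quantity
$$\mathcal E_k=\sum_{i=1}^2\big(\varepsilon_i^{(k)}\big)'\big(G_i^{(k)}\big)^{-1}\varepsilon_i^{(k)}$$
satisfies $\mathcal E_{k+1}\le r^2\mathcal E_k$.

Next,
$$\mu^{(k)}-\mu=\big(G_1^{(k)}+G_2^{(k)}\big)^{-1}\big(\varepsilon_1^{(k)}+\varepsilon_2^{(k)}\big).$$
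Applying the Cauchy–Schwarz inequality in each component, and using $G_1^{(k)}+G_2^{(k)}\succeq I$, we get $\|\mu^{(k)}-\mu\|^2\le\mathcal E_k$. Finally, $\varepsilon_i^{(0)}=\Sigma_i^{-1}(\mu-\mu_i)-\mu$, which gives the stated bound. ■
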